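# OPTIMAL HIGHER-ORDER EXPLORATION ON COMBINATION LOCKS: A PRIME-POWER LAW FOR PAIRWISE-INDEPENDENT ROLLOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pairwise-independent rollouts keep the RLOO gradient unbiased and can raise coverage, the probability that a group contains a success. We determine the best possible gain on a task that requires many correct decisions at unknown positions. In a combination lock, the policy is uniform over $v$ tokens, and a response succeeds if $k$ hidden positions out of $H$ match a hidden password. Fix $v$, use $G=v^k$ rollouts, and let $k$ and $H-k$ grow. The optimal coverage over all pairwise-independent samplers tends to $1-v^{-1}+v^{-3}-v^{-6}+\cdots$ if $v\ge3$ is a prime power, and to the iid value $1-1/e$ for every other $v$. Tokenwise affine hashing attains the first value, whereas HO-RLOO has no limiting gain. We also prove a rigidity theorem for hidden conjunctions of independent checks, each passed with probability $q$. Unless $1/q$ is a prime power, every pairwise-independent sampler has an asymptotically Poisson success count on almost all such tasks, in the same limit and with the expected count held fixed. The proofs show that the successful rollouts carry a matroid, and then determine which matroids can occur and which are best.

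## 1 INTRODUCTION

With binary rewards, a leave-one-out policy gradient (RLOO; Ahmadian et al., 2024) vanishes whenever every rollout in the group fails. Correlating the rollouts can make this less likely, but it generally biases the baseline. Anonymous (2027) observes that pairwise independence prevents the bias while leaving higher-order dependence free. Their sampler, HO-RLOO, raises coverage at success probability $1/G$ from about $1-1/e$ to $1-1/G+1/G^2$. This guarantee concerns one decision whose success set is aligned with the sampler's strata.

Rewards in reasoning tasks are sparse because several decisions must all be right, and the sampler does not know which ones matter. The combination lock is a standard model of this difficulty. It raises two questions: whether any unbiased sampler keeps an advantage as the number of decisions grows, and which sampler is best.

We answer both for groups of size $G=1/p$, where $p$ is the success probability, as the numbers of relevant and irrelevant positions grow. The answer depends on the arithmetic of the number $v$ of equally likely tokens.

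Table 1: **Limiting optimal coverage on combination locks.** Independent sampling gives $0.632$ for every $v$.

| $v$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|
| Optimum | .632 | .702 | .765 | .808 | .632 | .860 | .877 | .890 | .632 | .910 |

The sampler that attains the gains is a classical hash family applied token by token (Section 4). Our contribution is the matching upper bound and the rigidity theorem behind the exceptional values (Section 5). Both hold for every pairwise-independent group law, with no algebraic, tokenwise, or computational assumption. Appendix A contains the proofs.

## 2 RELATED WORK

**Coordinated rollouts.** Arithmetic Sampling and QuasiMoTTo spread responses out while preserving their marginals (Vilnis et al., 2023; Li et al., 2026). They alter pair laws, so raw RLOO is biased in general. For a known success event, Ramachandra & Natarajan (2022) give the sharp coverage bound under pairwise independence. That bound tends to one at $p=1/G$. Our bounds measure the cost of not knowing the event.

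**Hashing and covering arrays.** Random affine maps are a standard source of pairwise independence (Carter & Wegman, 1979) and are used to isolate solutions (Valiant & Vazirani, 1986). The closest extremal results concern arrays with $v^k$ rows. Das & Mészáros (2017) show that, for prime-power $v$, linear arrays asymptotically maximize the number of $k$-sets of columns displaying *all* patterns. Alon et al. (2024) settle the binary case when $k$ and $H-k$ grow. We borrow this regime and their device of fixing all but a few columns.

Displaying all patterns forces exactly balanced columns, which drives those proofs. Our objective is the probability of one pattern, and it forces no balance. Independent rows are then competitive, and at $v=2$ they beat the linear array.

**Limit laws and matroids.** Pairwise independence alone does not imply the classical limit theorems (Janson, 1988). Mossel (2010) shows that, under a connectivity condition, low-influence functions of a fixed number of pairwise-independent sequences behave independently. Here the number of sequences grows, and each event has probability of order $1/G$.

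Random variables that are always either independent or determined are known to define matroids, as in ideal secret sharing (Brickell & Davenport, 1991). We derive such a dichotomy from pairwise independence and depth. We then apply the growth rate theorem for matroids (Geelen et al., 2009).

## 3 THE DESIGN PROBLEM

Let $\pi$ be the law of one response. A group consists of responses $\tau_1,\dots,\tau_G$, which we call lanes. Write $N=\sum_iR(\tau_i)$ for a binary reward $R$, so that coverage is $\mathbb P(N>0)$.

**Admissible group laws.** Following Anonymous (2027), let $\mathcal Q_2(\pi)$ be the set of group laws in which every two lanes have law $\pi\otimes\pi$. Lanes may communicate, look ahead, or be coupled as whole sequences. The law may not depend on which reward is in force.

This class is also necessary for unbiasedness. With correct marginals and score $s$, the bias of raw RLOO is minus the average of $\mathbb E[R(\tau_j)s(\tau_i)]$ over $i\ne j$. Take $R=\mathbf 1_{\tau'}$ and the logit score $s=\mathbf 1_\tau-\pi(\tau)$. The bias vanishes for all such choices only if the average pair law is $\pi\otimes\pi$. Randomly relabeling the lanes then gives a member of $\mathcal Q_2(\pi)$ with the same $N$.

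**Combination locks.** Let $\pi$ be uniform on $[v]^H$. A lock consists of a $k$-element set $K\subseteq[H]$ and a password $y^\star\in[v]^K$. A response $y$ succeeds if $y_t=y_t^\star$ for all $t\in K$. For $G=v^k$, define

$$C^\star(v,k,H)=\sup_{\mathcal Q_2(\pi)}\ \min_{K,y^\star}\ \mathbb P(N>0).\tag{1}$$

Since $\mathbb P(N=G)\le G^{-2}$, coverage is within $G^{-2}$ of the probability that the group has mixed rewards.

**Hidden conjunctions.** More generally, suppose a response determines binary checks $X_1,\dots,X_H$ that are iid Bernoulli$(q)$ under $\pi$. This holds for any autoregressive policy that, at each of $H$ decisions, gives conditional probability $q$ to a set of acceptable tokens. That set may depend on the prefix and may be known to the sampler. Let $R_0$ be any further binary requirement, independent of the checks under $\pi$. For $|K|=k$, put

$$R_K=R_0\prod_{t\in K}X_t,\qquad p=\mathbb P(R_0=1)\,q^k,\tag{2}$$

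and let $N_K$ be the corresponding success count.

## 4 CONSTRUCTING AFFINE ROLLOUTS

Let $v$ be a prime power. Index the lanes by $\mathbb F_v^k$, and identify $\mathbb F_v$ with $\{0,\dots,v-1\}$.

**Algorithm 1** One affine rollout group ($G=v^k$)

> **for** $t=1,\dots,H$ **do**
> 1. Draw fresh, independent, uniform $\alpha_t\in\mathbb F_v^k$ and $\beta_t\in\mathbb F_v$.
> 2. Give lane $x$ the stratum $Z_{x,t}=\langle\alpha_t,x\rangle+\beta_t$.
> 3. Draw independent $V_{x,t}\sim U[0,1)$ and set $U_{x,t}=(Z_{x,t}+V_{x,t})/v$.
> 4. Decode each lane's next token from $U_{x,t}$ through its own inverse CDF.

For $v\ge2$, define

$$c_v=\sum_{r\ge1}(-1)^{r-1}v^{-\binom r2}=1-\frac1v+\frac1{v^3}-\frac1{v^6}+\cdots.\tag{3}$$

**Proposition 1** (Affine coverage)**.** *Algorithm 1 is pairwise independent for every autoregressive policy. Under the uniform policy, its coverage on every lock is*

$$\sum_{r=1}^{k+1}(-1)^{r-1}v^{-\binom r2}\prod_{i=0}^{r-2}\left(1-v^{i-k}\right).\tag{4}$$

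*This exceeds $1-1/v$ for every $k$ and tends to $c_v$ as $k\to\infty$.*

**Why the gain persists.** The lanes that have passed any given set of positions form an affine subspace. The next affine form either splits this subspace evenly or is constant on it. The sampler therefore stratifies the surviving lanes without knowing which they are.

At $k=1$, Equation 4 recovers the HO-RLOO value $1-1/G+1/G^2$. At $G=16$, $v=4$, and $k=2$, it gives $0.777$, against $0.644$ for iid. The extra work is one inner product per lane and token.

## 5 OPTIMALITY AND RIGIDITY

### 5.1 The optimal coverage

**Theorem 2** (Prime-power law)**.** *Fix an integer $v\ge2$, and let $k\to\infty$ and $H-k\to\infty$. Then*

$$C^\star(v,k,H)\longrightarrow\begin{cases}c_v,& v\ge3\text{ is a prime power},\\ 1-1/e,&\text{otherwise.}\end{cases}\tag{5}$$

*The limit is unchanged if the minimum in Equation 1 is replaced by the average over locks.*

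Thus Algorithm 1 is asymptotically optimal in the first case, and iid sampling in the second. The gap can be large. With $B$ independent groups, the affine sampler fails with probability below $v^{-B}$, while the iid failure probability tends to $e^{-B}$.

### 5.2 When higher-order dependence has no effect

Away from prime powers, pairwise independence determines the entire limit law of the success count.

**Theorem 3** (Poisson rigidity)**.** *Fix $q\in(0,1)$ such that $1/q$ is not a prime power. In the model of Equation 2, let $k\to\infty$, $H-k\to\infty$, and $Gp\to\lambda\in(0,\infty)$. For every sequence of group laws in $\mathcal Q_2(\pi)$,*

$$\binom Hk^{-1}\sum_{|K|=k}\mathrm{TV}\big(\mathrm{Law}(N_K),\mathrm{Poisson}(\lambda)\big)\longrightarrow0.\tag{6}$$

The exclusion is necessary: under Algorithm 1, the count is always zero or a power of $v$.

Even at prime powers, symmetry among lanes removes the gain. Call the $G$ tokens at one position a *column*.

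**Proposition 4** (Exchangeable columns)**.** *Fix $v\ge2$, and let $G=v^k$ with $k\to\infty$. Suppose the columns are iid, and each has pairwise-independent uniform entries that are exchangeable across lanes. Then the average coverage over locks tends to $1-1/e$.*

HO-RLOO satisfies these hypotheses for every admissible number of strata. Algorithm 1 escapes them because the same sets of lanes stay collinear at every position.

### 5.3 The price of unbiasedness

Independent sampling always achieves a fraction $1-1/e$ of the union bound $\min\{1,Gp\}$. Requiring unbiased RLOO can therefore cost at most a factor $e/(e-1)$ in coverage. This worst case is approached on locks.

**Corollary 5** (Largest possible price)**.** *Let $v=v_1v_2$ for distinct primes $v_1,v_2$. In the limit of Theorem 2, a sampler with correct marginals attains coverage $c_{v_1}c_{v_2}$ on every lock, while $C^\star\to1-1/e$. The ratio tends to $e/(e-1)$ as $v_1,v_2\to\infty$.*

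*Proof.* Use the standard product construction for arrays (see Alon et al., 2024). Identify $[v]$ with $\mathbb F_{v_1}\times\mathbb F_{v_2}$, draw an independent affine group over each field, and form one lane from each pair of lanes. The success count is the product of two independent affine counts. Apply Proposition 1 and Theorem 2. □

## 6 CONCLUSION

On deep combination locks with $Gp=1$, higher-order dependence improves limiting coverage exactly when the number of tokens is a prime power other than two. In those cases affine rollouts are optimal.

The upper bounds are asymptotic, with $v$ or $q$ fixed, and the proofs give no rate. They concern success counts in the stated models, and we make no claim about gradient variance or language-model benchmarks. The optimum for prime powers at general $Gp$ remains open, as does the optimum when only marginals are constrained.

## A COMPLETE PROOFS

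Appendix A.1 gives a counting identity. Appendices A.2–A.5 treat samplers with iid columns, and Appendix A.6 removes that restriction.

We use standard matroid terminology (Oxley, 2011), with rank $\rho$ and closure $\mathrm{cl}$. Lines and planes are flats of ranks two and three. A matroid is simple if every set of at most two elements is independent.

### A.1 A flag identity and the affine sampler

For an independent sequence $(x_1,\dots,x_r)$ in a finite simple matroid $M$, put $n_i=|\mathrm{cl}(x_1,\dots,x_i)|$. Let $B_r(M)$ be the sum of $1/(n_1\cdots n_r)$ over all such sequences.

**Lemma 6** (Flag identity)**.** *For every $s\ge1$,*

$$\Big|\mathbf 1\{M\ne\emptyset\}-\sum_{r=1}^s(-1)^{r-1}B_r(M)\Big|\le B_s(M).$$

*Proof.* Assume $n=|M|>0$. Let $E_r$ be the sum of $1/(n_1\cdots n_{r-1}\,n)$ over independent $r$-sequences, so that $E_1=1$. Each such sequence has $n-n_r$ independent extensions, and

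$$\frac1n+\frac{n-n_r}{n_r\,n}=\frac1{n_r}.$$

Hence $E_r+E_{r+1}=B_r$. The alternating sum telescopes, with error $E_{s+1}\le B_s$. □

*Proof of Proposition 1.* A uniform affine form takes independent uniform values at affinely independent points. Any two lanes therefore receive independent iid sequences of uniforms. Each response is a function of its own sequence, which proves pairwise independence.

On a lock, the successful lanes form an affine subspace or the empty set. Apply Lemma 6 to this set under affine dependence, with $n_i=v^{i-1}$ and $s=k+2$. There are $v^k\prod_{i=0}^{r-2}(v^k-v^i)$ affinely independent $r$-sequences of lanes. Each succeeds entirely with probability $v^{-kr}$. Taking expectations gives Equation 4. Its terms decrease in absolute value, which gives the lower bound. Dominated convergence gives the limit. □

### A.2 The surviving lanes form a matroid

**The column model.** Let $S$ be a random subset of $[G]$ such that the events $\{x\in S\}$ are pairwise independent, each with probability $q$. Draw $k$ iid copies and let $A=S_1\cap\dots\cap S_k$.

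In the *colored* model, $q=1/v$ and $S$ is the first color class of a random map $[G]\to[v]$. This map has pairwise-independent uniform entries, and its law is invariant under permutations of the colors.

Consider any sequence of column models with $q$ fixed, $k\to\infty$, and $Gq^k\to\lambda\in(0,\infty)$. Write

$$a(U)=\mathbb P(U\subseteq S),\qquad a(z\mid U)=\frac{a(U\cup\{z\})}{a(U)},\qquad w(U)=a(U)^k=\mathbb P(U\subseteq A).$$

We call $w(U)$ the weight of $U$. Tuples of lanes are ordered and have distinct entries.

The variables $(\mathbf 1\{z\in S\}-q)/\sqrt{q(1-q)}$ are orthonormal. Bessel's inequality, applied to $\mathbf 1\{U\subseteq S\}$, gives

$$\sum_z\big(a(z\mid U)-q\big)^2\le\frac1{a(U)}.\tag{7}$$

Call $z\notin U$ *free* over $U$ if $|a(z\mid U)-q|\le k^{-2}$, and *forced* over $U$ if $a(z\mid U)\ge1-k^{-1/2}$. These are mutually exclusive for large $k$.

Fix $\delta>0$, and consider sets $U$ of bounded size with $a(U)\ge\delta$. By Equation 7, at most $k^4/\delta$ lanes outside $U$ are not free, and at most $D=4/((1-q)^2\delta)$ are forced. Consequently, uniformly in such $U$,

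$$\sum_{z\text{ free}}a(z\mid U)^k=\lambda+o(1),\qquad \sum_{z\text{ neither}}a(z\mid U)^k\le\frac{k^4e^{-\sqrt k}}{\delta}=o(1).\tag{8}$$

Call a set $T$ *geometric* if $a(T)>0$ and $T$ carries a matroid with the following property. For all $U\subseteq T$ and $z\in T\setminus U$, the lane $z$ is forced over $U$ when $z\in\mathrm{cl}(U)$, and free otherwise.

For large $k$ this matroid is unique, and $a(T)\ge(q/2)^{|T|}$. It is simple, by pairwise independence. Subsets of a geometric set are geometric, with the restricted matroid.

**Lemma 7** (Geometric sets carry the weight)**.** *For fixed $r$, the total weight of all $r$-tuples is bounded, and the total weight of the non-geometric ones tends to zero.*

*Proof.* Put $\delta=(q/2)^r$. Tuples with $a(T)<\delta$ have total weight at most $(Gq^k)^r2^{-rk}=o(1)$. For the others, every subset has $a(U)\ge\delta$, and

$$w(x_1,\dots,x_r)=\prod_{i=1}^r a(x_i\mid x_1,\dots,x_{i-1})^k.$$

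Sum over $x_r$, then $x_{r-1}$, and so on. Equation 8 bounds the total by $(\lambda+D+o(1))^r$. It also shows that tuples with an entry neither free nor forced over its predecessors have total weight $o(1)$.

Weight does not depend on order. After discarding weight $r!\cdot o(1)$, we may therefore assume that each $z\in T$ is free or forced over every subset of $T\setminus\{z\}$.

For such $T$ and $U\subseteq T$, we have $a(U)=(1+o(1))q^{\rho(U)}$, where $\rho(U)$ counts the free steps in an ordering of $U$. For large $k$, this shows that $\rho(U)$ does not depend on the ordering. The increments of $\rho$ are zero or one. If $z$ is forced over $U$ and $U\subseteq U'\subseteq T\setminus\{z\}$, then

$$1-a(z\mid U')\le k^{-1/2}\,\frac{a(U)}{a(U')}=o(1).$$

So $z$ is not free over $U'$, and hence is forced. Thus $\rho$ is submodular and is a matroid rank function. □

**The limiting matroid.** By Lemma 7, every moment of $|A|$ is bounded, and $A$ is geometric with probability tending to one. Every subsequence therefore has a further subsequence along which the matroid on $A$ converges in law to a random finite simple matroid $\mathsf M$. It suffices to prove our limit statements along these subsequences.

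For a matroid $L$ on $[r]$, let $W(L)$ be the expected number of embeddings of $L$ as a restriction of $\mathsf M$. By uniform integrability, $W(L)$ is the limiting total weight of geometric tuples of type $L$. Let $L^+$ be $L$ with one added element outside its span. Equation 8 and Lemma 7 give

$$W(L^+)=\lambda\,W(L).\tag{9}$$

In particular, the expected number of independent $r$-sequences in $\mathsf M$ is $\lambda^r$. If $\mathsf M$ almost surely has no circuit, these are the factorial moments of $|\mathsf M|$, which is then Poisson$(\lambda)$.

Call a matroid *$q$-realizable* if some random subset $S$ of its ground set satisfies

$$\mathbb P(U\subseteq S)=q^{\rho(U)}\quad\text{for every }U.\tag{10}$$

Call it *$v$-colorable* if it has a random $v$-coloring in which every color class satisfies Equation 10 with $q=1/v$.

Any matroid that occurs on a geometric set for infinitely many $k$ is $q$-realizable: take a limit of the column laws restricted to those sets. In the colored model it is $v$-colorable. Thus $\mathsf M$ has these properties almost surely.

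*Proof of Proposition 4.* With a uniform password, the sets of passing lanes follow the column model with $\lambda=1$. By exchangeability, $a(z\mid U)$ is the same for all $z\notin U$. Over a geometric set of bounded size, only $O(k^4)=o(G)$ lanes can fail to be free, so all are free. Hence $\mathsf M$ has no circuit, and the count is asymptotically Poisson$(1)$. □

### A.3 Circuits force a prime power

We use the following consequence of the growth rate theorem (Geelen et al., 2009; see also Geelen & Nelson, 2011, Theorem 1.1).

> Let a minor-closed class of matroids omit some simple rank-two matroid. Then either there is a constant $c$ such that its simple members of rank $n$ have at most $cn^2$ elements, or it contains all matroids representable over $\mathbb F_\ell$ for some prime power $\ell$.

**Lemma 8** (Quadratic growth)**.** *If $1/q$ is not a prime power, simple $q$-realizable matroids of rank $n$ have $O(n^2)$ elements.*

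*Proof.* The class is closed under deletion. It is closed under contraction of a set $C$, by conditioning on $C\subseteq S$.

In a simple rank-two matroid, two points belong to $S$ only if all points do, almost surely. Hence $\mathbb P(S=\{x\})=q-q^2$ for each $x$, and there are at most $1/(q-q^2)$ points.

The rank-$n$ projective geometry over $\mathbb F_\ell$ has characteristic polynomial $\prod_{i=0}^{n-1}(t-\ell^i)$ (Crapo & Rota, 1970). If it were $q$-realizable, inclusion–exclusion would give

$$\mathbb P(S=\emptyset)=\sum_U(-1)^{|U|}q^{\rho(U)}=\prod_{i=0}^{n-1}(1-q\ell^i).$$

Since $1/q$ is not a power of $\ell$, we can choose $n$ with $\ell^{n-2}<1/q<\ell^{n-1}$. The product is then negative. This rules out the second alternative of the growth rate theorem. □

**Proposition 9** (No circuits)**.** *If $1/q$ is not a prime power, then $|A|$ converges in law to* Poisson$(\lambda)$.

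*Proof.* Suppose that, with positive probability, $\mathsf M$ has a circuit of size $m+1$. Simplicity gives $m\ge2$. We will contradict Lemma 8.

*1. Many tuples have completions.* Each $m$-tuple extends to a bounded number of geometric circuits, and each such circuit has weight at most $(1+o(1))(\lambda/G)^m$. Their total weight is bounded below. Hence there are constants $\eta,\gamma>0$ such that at least $\gamma G^m$ tuples $B$ extend to a geometric circuit $B\cup\{z\}$ of weight at least $\eta G^{-m}$.

Call such a $z$ a *completion* of $B$. For a completion, $a(z\mid B)^k$ is bounded below, so $1-a(z\mid B)=O(1/k)$.

*2. Completions can be combined.* Fix $n$. By the bound on non-free lanes, all but $O(k^4G^{n-1})$ sequences $I\in[G]^n$ are geometric independent tuples. For such $I$, form $T(I)$ by adding one completion for each $m$-subset that has one. A union bound gives $a(T(I))\ge a(I)-O(1/k)$. Since $a(I)\ge(q/2)^n$, it follows that

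$$w(T(I))\ge c'G^{-n}\tag{11}$$

for some $c'>0$ independent of $k$.

The sets $T(I)$ have bounded size, and each arises from boundedly many $I$. By Lemma 7 and Equation 11, $T(I)$ is geometric for all but $o(G^n)$ choices of $I$. In that case $I$ is a basis of $T(I)$. Different $m$-subsets have different completions, because a basis together with one further element contains a unique circuit.

*3. We may assume $m\ge3$.* Suppose $m=2$. By Cauchy–Schwarz, at least $\gamma^2G^3$ sequences $(x_1,x_2,x_3)$ have a completion $z_2$ of $\{x_1,x_2\}$ and a completion $z_3$ of $\{x_1,x_3\}$. Apply step 2 with $n=3$. With positive probability, $\mathsf M$ contains two collinear triples that share $x_1$ and span a plane. Any three of $x_2,z_2,x_3,z_3$ span this plane, so these four points form a circuit. We restart with $m=3$.

*4. Growth is at least cubic.* Choose $I$ uniformly from $[G]^n$. The expected fraction of its $m$-subsets that have a completion is at least $\gamma$. With probability at least $\gamma/2$, that fraction is at least $\gamma/2$.

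By step 2, for every large $k$ there is a geometric set of bounded size and rank $n$ with at least $(\gamma/2)\binom nm$ elements. One matroid type occurs infinitely often, so it is simple and $q$-realizable. Since $m\ge3$ and $\gamma$ does not depend on $n$, this contradicts Lemma 8 for large $n$. □

### A.4 The upper bound for three or more tokens

**Proposition 10** (Affine geometry is extremal)**.** *In the colored model with $v\ge3$ and $\lambda=1$, we have $\limsup\mathbb P(A\ne\emptyset)\le c_v$.*

We first record what colorability implies.

**Lemma 11** (Full flats)**.** *Let $v\ge3$, and let $F$ be a simple $v$-colorable matroid of rank $r\ge1$.*

*(a) $|F|\le v^{r-1}$. Call $F$ full if equality holds. Every nonempty flat of a full matroid is full.*

*(b) Suppose $r\ge2$ and $F'$ is a full hyperplane of $F$. Among the pairs $(x,z)\in F'\times(F\setminus F')$, the fraction spanning a non-full line is at least*

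$$\Delta(F)=\frac{v^{r-1}-|F|}{v^{r-1}-v^{r-2}}.$$

*Proof.* By Equation 10, color classes are almost surely flats. Let $r\ge2$. A given hyperplane $F'$ equals the first color class with probability $v^{1-r}-v^{-r}>0$. Fix such a coloring. It partitions $F$ into $v$ proper flats, some possibly empty.

For (a), use induction from $r=1$. Each class has at most $v^{r-2}$ points, so $|F|\le v^{r-1}$. Equality forces $F'$ to be full. Since $F'$ was arbitrary and every proper flat lies in a hyperplane, the rest follows.

For (b), put $h=v^{r-2}$ and $d=|F|-h$. A line with two points in one class lies in that class. A full line joining $F'$ to its complement therefore meets each class exactly once. It is determined by its points in the two smallest of the other $v-1$ classes, so there are at most $(d/(v-1))^2$ such lines. Each accounts for $v-1$ of the $hd$ pairs. The fraction of pairs on full lines is thus at most $d/((v-1)h)=1-\Delta(F)$. □

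**A random flag.** Consider rank-$r$ matroids with an ordered basis, up to isomorphism. Define a measure on them by

$$P_r(g)=\mathbb E\sum_{(x_1,\dots,x_r)\text{ independent in }\mathsf M}g\big(\mathrm{cl}(x_1,\dots,x_r);x_1,\dots,x_r\big).$$

By Equation 9 with $\lambda=1$, this is a probability law. Given the matroid, the ordered basis is uniform.

These laws are consistent under passing to the flat spanned by an initial segment of the basis. To see this, let $L$ be a rank-$r$ matroid with an ordered basis, and let $g_L$ count the basis-preserving embeddings of $L$. The mean of $g_L$ is $W(L)$ under $P_r$ and $W(L^+)$ under the projection of $P_{r+1}$. These agree by Equation 9. The functions $g_L$ are triangular with respect to size, with positive diagonal. They therefore span all functions on the finitely many types with at most $v^{r-1}$ points.

We obtain an infinite random flag $F_1\subset F_2\subset\cdots$, with $F_r=\mathrm{cl}(x_1,\dots,x_r)$ and sizes $1=n_1<n_2<\cdots$. Define the alternating series, known as Pierce expansions,

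$$\sigma_r=\frac1{n_r}-\frac1{n_rn_{r+1}}+\cdots.$$

They satisfy

$$\sigma_r=\frac{1-\sigma_{r+1}}{n_r},\qquad \frac1{n_r+1}\le\sigma_r\le\frac1{n_r}.\tag{12}$$

Since $\mathbb EB_r(\mathsf M)=\mathbb E[1/(n_1\cdots n_r)]\le1/r!$, Lemma 6 gives

$$\mathbb P(\mathsf M=\emptyset)=1-\mathbb E\sigma_1=\mathbb E\sigma_2.\tag{13}$$

Let $\sigma_r^\star$ be the value of $\sigma_r$ when every flat is full. Then $\sigma_2^\star=1-c_v$, and we must show that $\mathbb E\sigma_2\ge\sigma_2^\star$. The inequality can fail for individual flags. We show that non-full planes supply a surplus that covers every later deficit.

**Lemma 12** (Surplus from a non-full plane)**.** *Let $F$ be a simple $v$-colorable plane with $n<v^2$ points, where $v\ge3$. Choose a uniform ordered basis and put $u=\mathbb E[1/n_2]$. Then*

$$u\,(1-1/n)\ge\sigma_2^\star+v^{-8}.$$

*Proof.* Since $\sigma_2^\star\le v^{-1}-v^{-3}+v^{-6}$, it suffices to prove

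$$vu\,(1-1/n)\ge1-v^{-2}+v^{-5}+v^{-7}.\tag{14}$$

The right side is less than one.

*Case $n\le2v-2$.* The three lines spanned by pairs of basis points have sizes summing to at most $n+3$. Each size has the law of $n_2$, so convexity gives $u\ge3/(n+3)$. For $n\ge5$,

$$u\Big(1-\frac1n\Big)\ge\frac{3(n-1)}{n(n+3)}\ge\frac2{n+2}\ge\frac1v.$$

For $n=3$ we have $u=1/2$. For $n=4$ the three sizes are $2,2,2$ or $2,2,3$ in some order, so $u\ge4/9$. In both cases $u(1-1/n)\ge1/3\ge1/v$.

*Case $n\ge2v-1$.* Put $\varepsilon_F=\mathbb P(n_2<v)$ and $\Delta=\Delta(F)\le1$. Given a full line $F_2$, the pair $(x_1,x_3)$ is uniform on $F_2\times(F\setminus F_2)$. Lemma 11(b) and symmetry of the basis give $\varepsilon_F\ge(1-\varepsilon_F)\Delta$, so $\varepsilon_F\ge\Delta/2$.

Also $vu\ge1+\varepsilon_F/(v-1)$. Using $n-1\ge2(v-1)$ and the identity $1/n-1/v^2=\Delta(v-1)/(vn)$, we get

$$vu\Big(1-\frac1n\Big)\ge1-\frac1n+\frac\Delta n=1-\frac1{v^2}+\frac{\Delta}{vn}.$$

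Finally, $\Delta\ge1/(v^2-v)$ and $n<v^2$. Hence $\Delta/(vn)\ge1/(v^4(v-1))\ge v^{-5}+v^{-7}$, which proves Equation 14. □

*Proof of Proposition 10.* Let $\varepsilon=\mathbb P(F_3\text{ is not full})$. By Equation 12, $\sigma_2\ge(1-1/n_3)/n_2$. Lemma 12 therefore gives

$$\mathbb E[\sigma_2-\sigma_2^\star;\ F_3\text{ not full}]\ge v^{-8}\varepsilon.\tag{15}$$

In a full matroid, all flats of a given rank have the same size, so every point begins equally many ordered bases. Given $F_r$ and a full $F_{r-1}$, the pair $(x_1,x_r)$ is thus uniform on $F_{r-1}\times(F_r\setminus F_{r-1})$. The line it spans has the same unconditional law as $F_2$. By Lemma 11,

$$\mathbb E[\Delta(F_r);\ F_{r-1}\text{ full}]\le\mathbb P(F_2\text{ not full})\le\varepsilon.\tag{16}$$

Now suppose $F_3$ is full. If all later flats are full, then $\sigma_2=\sigma_2^\star$. Otherwise let $r\ge4$ be the first index at which $F_r$ is not full. Equation 12 gives

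$$\sigma_2-\sigma_2^\star=(-1)^r\,v^{-\binom{r-1}2}(\sigma_r-\sigma_r^\star).$$

Put $h=v^{r-2}$, so that $h<n_r\le vh-1$. Equation 12 also gives

$$0\le\sigma_r-\sigma_r^\star\le\frac1{n_r}-\frac1{vh+1}\le\frac{2(vh-n_r)}{vh^2}\le\frac{2\Delta(F_r)}h.$$

Even values of $r$ contribute nonnegatively. Applying Equation 16 to the odd values yields

$$\mathbb E[\sigma_2-\sigma_2^\star;\ F_3\text{ full}]\ge-2\varepsilon\sum_{r=5,7,\dots}v^{1-\binom r2}\ge-v^{-8}\varepsilon,\tag{17}$$

where the last step uses $v\ge3$. Add Equations 15 and 17, and apply Equation 13. □

### A.5 The upper bound for two tokens

**Proposition 13** (Binary columns)**.** *In the colored model with $v=2$ and $\lambda=1$, we have $\liminf\mathbb P(A=\emptyset)\ge1/e$.*

*Proof.* Fix $j$, and let $A'$ be the set of survivors of the first $k-j$ columns. Its mean size tends to $2^j$. By Appendix A.2 at depth $k-j$, it is geometric with probability tending to one.

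Condition on a geometric $A'$ of bounded size. For $U\subseteq A'$, symmetry of the two colors gives

$$\mathbb P(U\cap S=\emptyset)=a(U)\ge(1-o(1))\,2^{-|U|}.$$

For $T\subseteq A'$ and $\zeta\in[0,1]$, expand the following product, whose coefficients are nonnegative:

$$\mathbb E\,\zeta^{|T\cap S|}=\mathbb E\prod_{x\in T}\big(\zeta+(1-\zeta)\mathbf 1\{x\notin S\}\big)\ge(1-o(1))\Big(\frac{1+\zeta}2\Big)^{|T|}.$$

Apply this to the last $j$ columns in reverse order, starting from $\zeta=0$. We obtain

$$\mathbb P(A=\emptyset\mid A')\ge(1-o(1))(1-2^{-j})^{|A'|}.$$

Tightness of $|A'|$ and Jensen's inequality give $\liminf\mathbb P(A=\emptyset)\ge(1-2^{-j})^{2^j}$. Let $j\to\infty$. □

### A.6 From iid columns to arbitrary group laws

A law in $\mathcal Q_2(\pi)$ can have strongly dependent columns. The random location of the relevant positions removes the effect of this dependence.

For Theorem 3, use the plain column model and a uniform set $K$. For Theorem 2, use the colored model and a uniform lock, with $q=1/v$ and $\lambda=1$. Fix $\zeta\in[0,1]$. Let $J_j$ be the smallest closed interval containing $\mathbb E\zeta^{|A|}$ for every column model of depth $j$ whose number $n$ of lanes satisfies

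$$|nq^j-\lambda|\le q^{j/4}.\tag{18}$$

**Lemma 14** (Transfer)**.** *Let $k\to\infty$, $H-k\to\infty$, and $Gp\to\lambda$, and take any sequence of laws in $\mathcal Q_2(\pi)$. For each sufficiently large fixed $j$, every limit point of $\mathbb E\zeta^N$, averaged over the task, lies within $\lambda q^{j/2}$ of $J_j$.*

*Proof.* Choose $K$ in two stages: first a set $K_0$ of size $k-j$, then $j$ of the remaining $H'=H-k+j$ positions. Condition on $K_0$ and, for locks, on its password. All estimates below are uniform in these choices.

Let $T$ be the set of lanes that pass $K_0$ and, in Equation 2, have $R_0=1$. Put $n=|T|$. By pairwise independence, $nq^j$ has mean $\lambda+o(1)$ and variance at most $(\lambda+o(1))q^j$. Equation 18 therefore fails with probability at most $\lambda q^{j/2}+o(1)$. Take $j$ large enough that Equation 18 implies $n\ge2$.

Let $\widehat\nu$ be the empirical law of the remaining $H'$ columns, restricted to $T$. In Equation 2 these are columns of checks. For locks they are columns of tokens, and we average $\widehat\nu$ over permutations of the tokens.

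Conditional on two specified lanes belonging to $T$, their remaining entries are still independent iid sequences. By Chebyshev's inequality, their empirical pair law differs from the product law by more than $H'^{-1/4}$ with conditional probability $O(H'^{-1/2})$. The expected number of pairs in $T$ is bounded. With probability $1-o(1)$, all pair marginals of $\widehat\nu$ are therefore within $o(1)$ of the product law.

Only finitely many $n$ satisfy Equation 18. By compactness, $\widehat\nu$ is then within $o(1)$ of an exactly pairwise-independent column law of the required kind.

Now condition on the whole group. The last $j$ positions are drawn without replacement, which is within total variation $j^2/H'=o(1)$ of drawing them independently. For locks, testing a uniform password token is equivalent to permuting the tokens uniformly and testing the first. Up to $o(1)$ in total variation, $N$ is thus the number of survivors of $j$ iid columns with law $\widehat\nu$.

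The generating function of this count is a polynomial in $\widehat\nu$. On the events above, its value is within $o(1)$ of $J_j$. Averaging proves the lemma. □

Propositions 9, 10, and 13 hold along every sequence of column models satisfying their hypotheses. They therefore control the endpoints of $J_j$ as $j\to\infty$.

*Proof of Theorem 2.* Take $\zeta=0$. The left endpoint of $J_j$ has limit inferior at least $1-c_v$ when $v\ge3$, by Proposition 10. It has limit inferior at least $1/e$ when $v=2$ or $v$ is not a prime power, by Propositions 13 and 9.

Lemma 14 gives the claimed upper bound on average coverage, and hence on minimum coverage. Proposition 1 and iid sampling attain the respective limits on every lock. □

*Proof of Theorem 3.* Put $\varphi_K(\zeta)=\mathbb E\zeta^{N_K}$. By Proposition 9 and Lemma 14, the average of $\varphi_K(\zeta)$ over $K$ tends to $e^{\lambda(\zeta-1)}$.

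The union of two independent copies of the group is pairwise independent and has $2G$ lanes. Applying the same result to it shows that the average of $\varphi_K(\zeta)^2$ tends to $e^{2\lambda(\zeta-1)}$. Hence, for each $\zeta\in[0,1]$, we have $\varphi_K(\zeta)\to e^{\lambda(\zeta-1)}$ in probability over $K$.

Suppose Equation 6 failed. Along a subsequence, a fixed positive fraction of the sets $K$ would have laws a fixed distance from Poisson$(\lambda)$. A diagonal choice among these sets gives a sequence whose generating functions converge to $e^{\lambda(\zeta-1)}$ at every rational $\zeta\in[0,1]$. By the continuity theorem, their laws converge to Poisson$(\lambda)$ in total variation, a contradiction. □
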